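\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,cite}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\hat}{\widehat}
\let\epsilon\varepsilon
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Von Neumann Entropy Estimation: Minimax Optimality and Semiparametric Efficiency in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon entropy of a distribution on an infinite alphabet can be estimated efficiently once its probabilities satisfy $p_j=o(j^{-2})$.
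We solve the corresponding problem when the $p_j$ are the eigenvalues of a quantum state whose eigenbasis is unknown.
We construct one estimator, which is given no information about dimension or decay, whose root mean squared error from $n$ copies of any state is at most $\sqrt{V/n}+C(b_n+n^{-2/3})$.
Here $V$ is the varentropy, $b_n$ is an explicit function of the eigenvalues, and $C$ is an absolute constant.
We then show that this bound is optimal for every tail with finite varentropy, however irregular.
Over the states whose spectral tails lie below those of a given state of infinite rank, the minimax risk has order $1/n+b_n^2$, and uniformly efficient estimation is possible if and only if $\sqrt n\,b_n\to0$.
For $p_j\asymp j^{-1/\alpha}$ we find $b_n\asymp n^{-(1-\alpha)/(1+\alpha)}(\log n)^{-2(1-\alpha)}$.
Among power laws with logarithmic factors, the exact condition for efficiency is $p_j=o(j^{-3}\log^{8/3}j)$.
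As a consequence, a bound on mean energy guarantees efficient estimation for energy levels growing like $j^\gamma$ exactly when $\gamma\ge2$.
\end{abstract}

\section{Introduction}

The entropy of a quantum state is the Shannon entropy of its eigenvalues, and estimating it from independent copies is a basic task of quantum statistics.
In dimension $N$, the worst-case cost of this task was recently determined up to constants \cite{wang,cgw}.
Many states of interest, such as those of an optical mode or a trapped particle, have infinite rank, and a bound in terms of $N$ does not apply to them.
For classical distributions, Mesner \cite{mesner} showed that a tail condition can take the place of the alphabet size: the harmonic estimator has risk $O(1/n)$ when $p_j\lesssim j^{-2}$ and is semiparametrically efficient when $p_j=o(j^{-2})$.
That estimator counts the occurrences of each symbol.
When the eigenbasis is unknown there are no symbols to count, and we know of no counterpart to either guarantee.

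This paper supplies both, with matching lower bounds.
Our starting point is the identity behind the harmonic estimator, which writes $-\log p$ as a polynomial plus an exact positive remainder.
Polynomials in the eigenvalues can be estimated without bias in any basis, so an exact bias formula is still available.
The difficulty lies in the variance.
We bound it by a contour integral in which the state enters only through an effective dimension, and this effective dimension can be read from the data.
The result is a risk bound for every state (Theorem~\ref{thm:risk}).

Two optimality results follow.
First, we find the minimax risk, up to absolute constants, under an arbitrary constraint on the spectral tail with finite varentropy (Theorem~\ref{thm:minimax}).
Second, we give a necessary and sufficient condition for efficient estimation under such a constraint (Theorem~\ref{thm:clt}).
When the condition holds, ignorance of the eigenbasis costs nothing to first order.
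We also show that the usual plug-in estimator misses the minimax rate for every power law heavier than $j^{-3}$ (Section~\ref{sec:plug}).

\textbf{Notation}: $c$ and $C$ denote positive absolute constants that may change between occurrences.
The constants in $\lesssim$ and $\asymp$ are also absolute, except in statements about a prescribed rate of decay or growth, where they may depend on the sequence concerned.
Logarithms are natural unless a base is shown, and $\|Y\|=(\E Y^2)^{1/2}$ for a random variable $Y$.

\subsection{Background and Prior Work}\label{sec:background}

Let $\rho$ be a state, that is, a positive operator of trace one, on a separable Hilbert space $\mathcal H$.
Write $p_1\ge p_2\ge\cdots$ for its eigenvalues, and let $X$ have distribution $p$.
The entropy and varentropy of $\rho$ are
\[
S=S(\rho)=-\E[\log p_X],\qquad V=V(\rho)=\var[\log p_X].
\]
We assume $S<\infty$ throughout.
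An estimator is any real-valued measurement (POVM) of $\rho^{\otimes n}$.

If the eigenbasis is known, measuring in it produces an i.i.d.\ sample from $p$.
The harmonic estimator then rests on the identity \cite{mesner}
\begin{equation}\label{eq:harmonic}
\E[J(m)-J(M)]=\sum_{k=1}^m\frac{(1-x)^k}{k}=\int_x^1\frac{1-(1-t)^m}{t}\,dt,
\end{equation}
where $M\sim\mathrm{Binomial}(m,x)$ and $J$ is the harmonic number function.
The same estimator was studied by Zhang \cite{zhang} and Sch\"urmann \cite{schurmann}.
On large finite alphabets, optimal rates come from polynomial approximation and the dual method of moment matching \cite{jvhw,wy}.

If the eigenbasis is unknown, the standard measurement is \emph{weak Schur sampling} \cite{kw,ow}.
The symmetric group permutes the factors of $\mathcal H^{\otimes n}$, and one measures its isotypic projections $\Pi_\lambda$, indexed by the partitions $\lambda$ of $n$.
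The outcome has distribution
\[
\tr[\Pi_\lambda\rho^{\otimes n}]=\dim(\lambda)\,s_\lambda(p),
\]
where $s_\lambda$ is the Schur function and $\dim(\lambda)$ is the degree of the irreducible character $\chi_\lambda$.
This is also the distribution of the Robinson--Schensted--Knuth (RSK) shape of a word of $n$ i.i.d.\ letters from $p$ \cite[Ch.~7]{stanley}.
The number $\ell$ of rows of that shape is the length of the longest strictly decreasing subsequence of the word \cite{schensted}.

The plug-in estimator, which is the Shannon entropy of $\lambda/n$, needs order $N^2$ copies in dimension $N$ \cite{aisw}.
In a fixed finite dimension the Cram\'er--Rao bound is attainable \cite{hayashi}.
Fanizza, O'Donnell, and Wadhwa \cite{fow} proved a nearly quadratic lower bound for all estimators.
The work closest to ours is the lower bound of Wang \cite{wang} and the matching upper bound of Chen, Gao, and Wang \cite{cgw}, by which accuracy $\epsilon$ requires
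\begin{equation}\label{eq:finite}
\Theta\left(\frac{N^2}{\epsilon\log^2N\,(1+\epsilon\log^2N)}+\frac{\log^2N}{\epsilon^2}\right)
\end{equation}
copies.
We use two ideas from these papers.
From \cite{cgw} comes the analysis of a single polynomial of high degree through the quantum Hoeffding decomposition, a tool that goes back to Gu\c{t}\u{a} and Butucea \cite{gb}.
From \cite{wang}, following \cite{wy}, comes moment matching as a source of quantum lower bounds.
What we add is a variance bound free of the dimension, a data-driven degree, and a lower bound that fits beneath any prescribed tail.
Our proofs do not assume the results of either paper.

\subsection{Main Results}

For $s,r>0$, define
\[
D(s)=\sum_j\frac{p_j}{p_j+s},\qquad
b(r)=\int_0^rD(s)\,ds=\sum_jp_j\log\left(1+\frac r{p_j}\right).
\]
The function $D$ is the effective dimension familiar from kernel regression \cite{cdv}, and $b(r)$ measures the entropy lost when eigenvalues are resolved only down to size $r$.
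Let $d_n$ be the unique positive solution of $D(d/n)=d$, and put
\begin{equation}\label{eq:bn}
r_n=\frac{d_n}{n\log^2(2+d_n)},\qquad b_n=b_n(\rho)=b(r_n).
\end{equation}

To define the estimator, we replace the factor $(1-t)^m$ in \eqref{eq:harmonic} by the Jackson kernel.
This is the polynomial $W_m$ of degree $2m-2$ given by
\[
W_m(2\sin^2\phi)=\left(\frac{\sin m\phi}{m\sin\phi}\right)^4.
\]
Let $F_m(x)=\sum_{k=1}^{2m-1}c_{m,k}x^k$ be the polynomial with $F_m(0)=0$ and
\begin{equation}\label{eq:F}
F_m'(x)=-1+\int_x^1\frac{1-W_m(t)}t\,dt.
\end{equation}
Perform weak Schur sampling once, obtaining $\lambda$ with $\ell$ rows, and set
\[
\hat S_m=\sum_{k=1}^{2m-1}c_{m,k}\,\frac{\chi_\lambda(k\text{-cycle})}{\dim(\lambda)},
\qquad m(d)=\left\lceil\frac1{20}\sqrt{\frac nd}\,\log d\right\rceil .
\]
For $d\ge2$ we have $1\le m(d)\le\sqrt n$, so only cycles of length at most $n$ occur.
Let $\hat d$ be the least power of two that is at least $\max(4\ell,n^{1/8})$.
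Our estimator $\hat S$ is the point of $[0,n]$ nearest to $\hat S_{m(\hat d)}$.

\begin{thm}[$L_2$ Risk]\label{thm:risk}
For every state $\rho$ and every $n\ge1$,
\[
\|\hat S-S\|\le\sqrt{\frac Vn}+C\left(b_n+n^{-2/3}\right).
\]
\end{thm}

If $\rho$ has rank at most $N\ge2$, then $d_n\le\min(N,\sqrt n)$, $b_n\le Nr_n$, and $V\le C\log^2N$.
Thus Theorem~\ref{thm:risk} contains the upper bound in \eqref{eq:finite}, without knowledge of $N$ and with the exact constant in the variance term.

To describe the limits of estimation, let $\M(\rho)$ be the set of states $\sigma$ whose ordered eigenvalues $q_j$ satisfy
\[
\sum_{j>k}q_j\le\sum_{j>k}p_j\qquad\text{for every }k.
\]
These are the states that majorize $\rho$.
When $p$ is uniform on $N$ points, $\M(\rho)$ consists of all states of rank at most $N$.
Write $V^*=\sup_{\sigma\in\M(\rho)}V(\sigma)$.

\begin{thm}[$L_2$-Minimax Risk]\label{thm:minimax}
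Let $\rho$ have infinite rank and finite varentropy.
Then $0<V^*<\infty$ and, for all sufficiently large $n$,
\[
c\left(\frac{V^*}n+b_n(\rho)^2\right)
\le\inf_T\sup_{\sigma\in\M(\rho)}\E_\sigma\left[(T-S(\sigma))^2\right]
\le C\left(\frac{V^*}n+b_n(\rho)^2\right).
\]
The infimum is over all estimators, and $\hat S$ attains the upper bound.
\end{thm}

Call a sequence of estimators $T_n$ \emph{uniformly efficient} on a class $\mathcal P$ if
\[
\limsup_{n\to\infty}\ \sup_{\sigma\in\mathcal P}\left\{n\,\E_\sigma\left[(T_n-S(\sigma))^2\right]-V(\sigma)\right\}\le0 .
\]

\begin{thm}[Semiparametric Efficiency]\label{thm:clt}
Let $\rho$ have finite varentropy.
\begin{enumerate}
\item If $\sqrt n\,b_n(\rho)\to0$, then $\hat S$ is uniformly efficient on $\M(\rho)$, and $\sqrt n(\hat S-S)$ converges in distribution to $\mathrm N(0,V)$ under $\rho$.
\item Otherwise, no sequence of estimators is uniformly efficient on $\M(\rho)$.
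\end{enumerate}
\end{thm}

For regular tails these statements become explicit.

\begin{cor}\label{cor:power}
If $p_j\asymp j^{-1/\alpha}(\log j)^\beta$ as $j\to\infty$, where $\alpha\in(0,1)$ and $\beta\in\mathbb R$, then
\begin{equation}\label{eq:power}
b_n\asymp n^{-\frac{1-\alpha}{1+\alpha}}(\log n)^{\frac{2\alpha\beta}{1+\alpha}-2(1-\alpha)} .
\end{equation}
For such $\rho$, the minimax risk on $\M(\rho)$ is $O(1/n)$ if and only if $p_j\lesssim j^{-3}\log^{8/3}j$, and uniform efficiency is possible if and only if $p_j=o(j^{-3}\log^{8/3}j)$.
Both conditions remain sufficient for arbitrary spectra.
\end{cor}

Since $jq_{2j}\le\sum_{i>j}p_i$, all members of these power-law classes satisfy $q_j\lesssim p_j$.
The lower bounds therefore also apply to classes defined by pointwise decay, as in \cite{mesner}.

\section{Risk Analysis of the Estimator}\label{sec:risk}

We record some elementary facts for repeated use.
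The function $D$ decreases, $sD(s)$ increases, and $b$ is concave with $b(r)\ge rD(r)$.
In particular, changing $r$ by a bounded factor changes $b(r)$ by a bounded factor.
Termwise comparison gives
\begin{equation}\label{eq:min}
sD(s)\le\sum_j\min(p_j,s)\le2sD(s).
\end{equation}
Also, $1/(1+s)\le D(s)\le1/s$, and $d/\log^2(2+d)$ is increasing. Hence
\begin{equation}\label{eq:facts}
\tfrac12\le d_n\le\sqrt n,\qquad \frac1{2n}\le r_n\le\frac{2d_n}n,\qquad b_n\ge b(r_n/2)\ge\tfrac12r_nd_n .
\end{equation}
The definition of $W_m$ and Markov's inequality for polynomials give, with $r=2/m^2$,
\begin{equation}\label{eq:W}
0\le W_m(t)\le\min(1,r^2/t^2),\qquad 1-W_m(t)\le Ct/r\qquad(0<t\le2).
\end{equation}

Let $U_k$ be the average of the operators that permute the factors of $\mathcal H^{\otimes n}$ by a $k$-cycle, with $U_1=I$.
It acts on the range of $\Pi_\lambda$ as the scalar $\chi_\lambda(k\text{-cycle})/\dim(\lambda)$.
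Thus $\hat S_m$ is the outcome of measuring $\sum_kc_{m,k}U_k$.

\subsection{Bias}

As for the harmonic estimator, the bias is negative and has an exact expression.

\begin{prop}\label{prop:bias}
If $2m-1\le n$, then
\[
0\le S-\E[\hat S_m]=\int_0^1W_m(t)\sum_j\min(1,p_j/t)\,dt\le4\,b(2/m^2).
\]
\end{prop}

\begin{proof}
Since $\tr[\rho^{\otimes n}U_k]=\tr\rho^k$, we have $\E[\hat S_m]=\sum_jF_m(p_j)$.
Integrating \eqref{eq:F} yields
\[
F_m(x)=-x\log x-\int_0^1W_m(t)\min(1,x/t)\,dt\qquad(0\le x\le1),
\]
which proves the equality.
With $r=2/m^2$, \eqref{eq:min} and \eqref{eq:W} bound the bias by $2b(r)+2D(r)\int_r^\infty r^2t^{-2}dt\le4b(r)$.
\end{proof}

\subsection{Variance}

Imagine measuring each copy in an eigenbasis of $\rho$, with outcomes $X^{(1)},\dots,X^{(n)}$.
The projections that record only the \emph{counts} of these outcomes are permutation invariant, so they commute with every $\Pi_\lambda$.
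For the analysis we may therefore place $\lambda$ on one probability space with the symmetric statistics
\[
S^*=-\frac1n\sum_{i=1}^n\log p_{X^{(i)}},\qquad
L_m=\frac1n\sum_{i=1}^nF_m'(p_{X^{(i)}})-\E[F_m'(p_X)].
\]
The first is the oracle estimator used in \cite{mesner}.
Because $xF_m''(x)=W_m(x)-1\in[-1,0]$, the function $F_m'$ is $1$-Lipschitz in $\log x$ on $(0,1]$. Therefore
\begin{equation}\label{eq:linear}
\|L_m\|^2\le V/n\qquad\text{for every }m.
\end{equation}
The next proposition controls the rest of the fluctuation.

\begin{prop}\label{prop:var}
If $\max(2,d_n)\le d\le n$ and $m=m(d)$, then
\[
\bigl\|\hat S_m-\E[\hat S_m]-L_m\bigr\|^2\le C\,\frac{d^3}{n^2}.
\]
\end{prop}

The proof is in Appendix~\ref{apdx:var}.
It writes each higher-order Hoeffding component as an integral of resolvents of $\rho$ along an ellipse around the spectrum.
The components are summable when the ellipse stays at a distance of order $d/n$ from zero.
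At that distance a Jackson kernel of width $r$ grows like $\exp(C\sqrt{d/(nr)})$.
Choosing $r\asymp d/(n\log^2d)$ keeps this growth to a small power of $d$, which explains the squared logarithm in \eqref{eq:bn}.

\subsection{Choice of Degree}

The number of rows of $\lambda$ estimates $d_n$ up to a constant factor.

\begin{prop}\label{prop:rows}
For every $d\ge d_n$, we have $\P(\ell>9d)\le e^{-7d}$ and $\E[\ell]\le9d+1$.
If $d_n\ge2$, then $\P(\ell<d_n/4)\le e^{-d_n/4}$.
\end{prop}

\begin{proof}
We use the description of $\ell$ by decreasing subsequences.
Put $s=d/n$. Call a letter $j$ small if $p_j<s$, and let $\tau$ be the total mass of the small letters.
By \eqref{eq:min}, at most $2d$ letters are not small, and $n\tau\le2d^2$.
The expected number of strictly decreasing subsequences of $l$ small letters is at most
\[
\binom nl\frac{\tau^l}{l!}\le\left(\frac{2e^2d^2}{l^2}\right)^l\le e^{-l}\qquad(l\ge7d).
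\]
The first two claims follow.

Now take $d=d_n\ge2$.
Make each letter that is not small into a block.
Group consecutive small letters into blocks of mass in $[s,2s)$, leaving mass at most $s$ unused.
By \eqref{eq:min}, there are at least $(d-1)/2\ge d/4$ blocks.
Scan the word for a letter of the last block, then for a letter of the preceding block, and so on.
Until the blocks are exhausted, each position succeeds with conditional probability at least $s$.
Hence $\P(\ell<d/4)\le\P(\mathrm{Binomial}(n,s)<d/4)\le e^{-d/4}$ by the Chernoff bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Since $\log(1/p)\le\log(1+r_n/p)+\log(1/r_n)$, we have $S\le b_n+\log(2n)$.
As $0\le\hat S\le n$, the claim is immediate when $n$ is bounded by an absolute constant, and also when $n$ is large and $S>n$.
Assume that $n$ is large and $S\le n$.

Put $d_*=\max(d_n,n^{1/8})$, $r_*=d_*/(n\log^2d_*)$, and $m_*=m(d_*)$.
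By Proposition~\ref{prop:rows}, the event $\G=\{d_*\le\hat d\le72d_*\}$ satisfies
\begin{equation}\label{eq:good}
\P(\G^c)\le2\exp(-n^{1/8}/4).
\end{equation}
On $\G$ there are at most seven possible values $m$ of $m(\hat d)$.
Each has $2/m^2\asymp r_*$, as does $m_*$.
By \eqref{eq:W}, $|W_m(t)-W_{m_*}(t)|\le C\min(t/r_*,r_*/t)$, so $|F_m'(x)-F_{m_*}'(x)|\le C\min(1,r_*/x)$ on $(0,1]$.
Consequently,
\[
\|L_m-L_{m_*}\|^2\le\frac Cn\sum_j\min(p_j,r_*)\le\frac{C\,b(r_*)}n\le C\left(b(r_*)+\frac1n\right)^2 .
\]
Add this bound and those of Propositions~\ref{prop:bias} and~\ref{prop:var} over the possible values of $m$:
\begin{equation}\label{eq:key}
\bigl\|(\hat S_{m(\hat d)}-S-L_{m_*})\mathbf 1_\G\bigr\|
\le C\left(b(r_*)+\frac{d_*^{3/2}}n\right)\le C\left(b_n+n^{-2/3}\right).
\end{equation}
To check the last step, suppose first that $d_*=d_n$.
Then $b(r_*)\asymp b_n$, and $d_n^{3/2}/n\le Cr_nd_n\le Cb_n$ by \eqref{eq:facts}.
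Otherwise $d_*=n^{1/8}$, and $tD(t)\le d_*^2/n$ for $t\le d_*/n$.
Integrating from $r_n$ gives $b(r_*)\le b_n+Cn^{-3/4}\log n$, which suffices.

Truncation to $[0,n]$ cannot increase the distance to $S$, and it bounds the error on $\G^c$ by $n$.
The theorem follows from \eqref{eq:linear}, \eqref{eq:good}, and \eqref{eq:key}.
\end{proof}

\section{Minimax Optimality}\label{sec:minimax}

We next show that no measurement avoids the term $b_n$.
The reference state is allowed to vary with $n$, so the bound also covers growing finite dimensions.

\begin{prop}[Lower Bound]\label{prop:lower}
Let $\rho=\rho^{(n)}$ be states for which $d_n\to\infty$ and $n^{-2/3}\le b_n\le1$ along a sequence of sample sizes.
For all large $n$ in this sequence and every estimator $T$, there is $\sigma\in\M(\rho)$ with
\[
\P_\sigma\left(|T-S(\sigma)|\ge c\,b_n\right)\ge\tfrac14 .
\]
Moreover, fix a unit vector $\psi$ and a subspace $\mathcal K\perp\psi$ of dimension $\operatorname{rank}(\rho)-1$.
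Then $\sigma$ can be chosen as a multiple of $\psi\psi^*$ plus a positive operator on $\mathcal K$ of trace at most $\min(1-p_1,3d_n^2/n)$.
\end{prop}

The proof is in Appendix~\ref{apdx:lower} and has two parts.
A block of order $d_n$ equal eigenvalues, each of order $d_n/n$, conceals any change among smaller eigenvalues that preserves about $\log d_n$ moments.
An interpolation formula then exchanges a scaled copy of the tail of $\rho$ for eigenvalues of order at least $r_n$.
This preserves the required moments and changes the entropy by an amount of order $b_n$.

To pass from states to classes we use the following lemma.

\begin{lem}\label{lem:class}
If $\sigma\in\M(\rho)$, then $b_n(\sigma)\le b_n(\rho)$.
If $V(\rho)<\infty$, then the series $\sum_jq_j\log^2q_j$ converges uniformly over $\M(\rho)$.
In particular, $V^*<\infty$, and $V(\sigma)\to0$ along any sequence in $\M(\rho)$ whose largest eigenvalue tends to one.
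\end{lem}

\begin{proof}
For any nonincreasing summable sequence $q\ge0$,
\begin{equation}\label{eq:dual}
\sum_j\min(q_j,s)=\min_{k\ge0}\Bigl(ks+\sum_{j>k}q_j\Bigr),\qquad
\sum_{j>k}q_j=\sup_{s>0}\Bigl(\sum_j\min(q_j,s)-ks\Bigr).
\end{equation}
The first identity and the formula $x/(x+s)=\int_0^\infty2s(t+s)^{-3}\min(x,t)\,dt$ give $D_\sigma\le D_\rho$.
Hence $d_n$, $r_n$, and $b_n$ are no larger for $\sigma$ than for $\rho$.

Separating the cases $q_j\ge j^{-3}$ and $q_j<j^{-3}$ gives $q_j\log^2q_j\le9q_j\log^2j+Cj^{-3/2}$.
By stochastic domination and $p_j\le1/j$,
\[
\sum_{j>k}q_j\log^2j\le\sum_{j>k}p_j\log^2j\le\sum_{j>k}p_j\log^2p_j .
\]
This proves uniform convergence, and the last two claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Infinite rank implies $V^*\ge V(\rho)>0$.
The upper bound follows from Theorem~\ref{thm:risk} and Lemma~\ref{lem:class}.

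For the lower bound, note that $d_n\to\infty$ because $D(0+)=\infty$, and that $b_n\to0$ because $S<\infty$.
Proposition~\ref{prop:lower} gives risk at least $cb_n^2$ for all large $n$ with $b_n\ge n^{-2/3}$.
For the remaining large $n$ we have $b_n^2\le V^*/n$.
It is therefore enough to show that the minimax risk is at least $(1-o(1))V^*/n$.

Take $\sigma\in\M(\rho)$ with eigenvalues $q$.
Multiply $q_2,\dots,q_k$ by $1-\delta$, delete the later coordinates, and give the remaining mass to the first coordinate.
For large $k$ and small $\delta>0$, the resulting distribution $q'$ has varentropy arbitrarily close to $V(\sigma)$.
All distributions sufficiently near $q'$ with the same support define diagonal states in $\M(\rho)$.
On diagonal states, any measurement is a randomized function of a classical i.i.d.\ sample.
The local asymptotic minimax theorem \cite[Thm.~8.11]{vdv} for the multinomial model then bounds the risk below by $(V(q')-o(1))/n$.
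Taking the supremum over $\sigma$ completes the proof.
\end{proof}

\section{Semiparametric Efficiency}\label{sec:clt}

The efficiency bound for a known eigenbasis is $\var[\log p_X]=V$ \cite{mesner}.
It also bounds what can be achieved when the basis is unknown.
Theorem~\ref{thm:clt} identifies when it can still be attained.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Suppose that $\sqrt n\,b_n\to0$.
Uniform efficiency follows from Theorem~\ref{thm:risk} and Lemma~\ref{lem:class}.
For the limit law, we compare $\hat S$ with the oracle.
Since $m_*\to\infty$, dominated convergence gives
\[
n\,\|L_{m_*}-(S^*-S)\|^2\le\sum_jp_j\left(\int_{p_j}^1\frac{W_{m_*}(t)}t\,dt\right)^2\to0,
\]
the summands being dominated by $p_j\log^2p_j$.
Truncation is handled by
\[
|\hat S-S^*|\le|\hat S_{m(\hat d)}-S^*|\mathbf 1_\G+n\mathbf 1_{\G^c}+(S^*-n)_+ .
\]
With $\xi=-\log p_X$, convexity gives
$\|(S^*-n)_+\|\le\E(\xi-n)_++n^{-1/2}\|(\xi-n)_+\|=o(n^{-1/2})$.
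Together with \eqref{eq:good} and \eqref{eq:key}, this proves
\begin{equation}\label{eq:oracle}
\sqrt n\,\|\hat S-S^*\|\to0 .
\end{equation}
The central limit theorem for $S^*$ finishes the first part.

Now suppose that $\sqrt n\,b_n\ge\delta>0$ along a subsequence.
Then $\rho$ has infinite rank, since $b_n=O(1/n)$ in finite rank.
Given estimators $T_n$, Proposition~\ref{prop:lower} provides states $\sigma_n\in\M(\rho)$ at which $n$ times the risk is at least $c\delta^2$.
Their largest eigenvalues are at least $1-3d_n^2/n$.
This tends to one, because $d_n^2/n=sD(s)$ at $s=d_n/n\to0$.
By Lemma~\ref{lem:class}, $V(\sigma_n)\to0$, so $T_n$ is not uniformly efficient.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Integral comparison gives $D(s)\asymp s^{-\alpha}\log^{\alpha\beta}(1/s)$ and $b(s)\asymp sD(s)$ as $s\to0$.
Hence
\begin{equation}\label{eq:dpower}
d_n\asymp(n\log^\beta n)^{\alpha/(1+\alpha)},\qquad b_n\asymp\frac{d_n^2}n(\log n)^{-2(1-\alpha)},
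\end{equation}
which is \eqref{eq:power}.
The power of $n$ in \eqref{eq:power} equals $-1/2$ at $\alpha=1/3$, where the power of $\log n$ is $\beta/2-4/3$.
Theorems~\ref{thm:minimax} and~\ref{thm:clt} now give both equivalences.

For an arbitrary spectrum with $p_j\lesssim j^{-3}\log^{8/3}j$, the varentropy is finite and $D(s)\le\delta s^{-1/3}\log^{8/9}(1/s)$ for some $\delta$ and all small $s$.
For large $n$ this gives $d_n\le C\delta^{3/4}n^{1/4}\log^{2/3}n$, and then $b_n\le C\delta^{3/2}n^{-1/2}$.
Under the little-$o$ condition, $\delta$ may be taken arbitrarily small.
\end{proof}

In physical problems the tail is usually controlled by an energy constraint.

\begin{cor}\label{cor:energy}
Let $\mathsf H$ be a Hamiltonian with an orthonormal eigenbasis and levels $0=h_1\le h_2\le\cdots$, where $h_j\asymp j^\gamma$ as $j\to\infty$ for some $\gamma>0$.
Fix $h>0$ and let $\mathcal P=\{\sigma:\tr[\sigma\mathsf H]\le h\}$.
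If $\gamma\ge2$, then $\hat S$ is uniformly efficient on $\mathcal P$.
If $\gamma<2$, then no estimator has risk $O(1/n)$ uniformly on $\mathcal P$.
\end{cor}

\begin{proof}
By the Ky Fan and Markov inequalities, $\sum_{j>k}q_j\le h/h_{k+1}$ on $\mathcal P$.
The supremum of these tail sums over $\mathcal P$ is convex in $k$, equals one at $k=0$, and tends to zero.
It is therefore the tail sequence of a state $\rho$ with $\mathcal P\subset\M(\rho)$.
If $\gamma\ge2$, this state has $p_j\lesssim j^{-3}$, and Corollary~\ref{cor:power} applies.

If $\gamma<2$, put $N=\lfloor n^{1/(\gamma+2)}\rfloor$ and $\tau=h/h_{N+1}$.
Let $\rho^{(n)}$ have eigenvalues $(1-\tau,\tau/N,\dots,\tau/N)$.
Then $d_n\asymp N$ and $b_n\asymp n^{-\gamma/(\gamma+2)}/\log^2n$, so $\sqrt n\,b_n\to\infty$.
Apply Proposition~\ref{prop:lower} with $\psi$ the first eigenvector of $\mathsf H$ and $\mathcal K$ the span of the next $N$.
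The resulting state has energy at most $\tau h_{N+1}=h$.
\end{proof}

Thus bounded mean energy suffices for a particle in a one-dimensional box ($\gamma=2$), but not for a harmonic oscillator ($\gamma=1$).

The oracle expansion also extends to mutual information, an application proposed in \cite{mesner}.

\begin{cor}
Suppose that a bipartite state $\rho_{AB}$ and its marginals $\rho_A,\rho_B$ all have finite varentropy and satisfy $\sqrt n\,b_n\to0$.
Let $\mathcal I=S(\rho_A)+S(\rho_B)-S(\rho_{AB})$.
Then $\hat{\mathcal I}=\hat S_A+\hat S_B-\hat S_{AB}$ can be measured on a single set of $n$ copies, and
\[
n\,\E\bigl[(\hat{\mathcal I}-\mathcal I)^2\bigr]\to
\bigl\|(\log\rho_{AB}-\log\rho_A-\log\rho_B-\mathcal I)\,\rho_{AB}^{1/2}\bigr\|_{\mathrm{HS}}^2 .
\]
\end{cor}

\begin{proof}
All three observables lie in the algebra generated by separate permutations of the $A$ and $B$ factors.
The first two are central in it, so the three commute.
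Apply \eqref{eq:oracle} to each, and use the triangle inequality for the seminorm $Y\mapsto\|Y(\rho_{AB}^{1/2})^{\otimes n}\|_{\mathrm{HS}}$.
After centering, the signed sum of the three oracles is an average of $n$ orthogonal terms, each with the stated squared norm.
\end{proof}

\section{Comparison with the Plug-In Estimator}\label{sec:plug}

Let $\hat S_{\mathrm{plug}}$ be the Shannon entropy of $\lambda/n$.
It uses only about $d_n$ nonzero estimated eigenvalues, which forces the following bias.

\begin{prop}\label{prop:plug}
For every state,
\[
S-\E[\hat S_{\mathrm{plug}}]\ge\int_0^1\left(D(s)-9d_n-1\right)_+ds .
\]
Under the power-law assumption of Corollary~\ref{cor:power}, the right side is $\gtrsim b_n(\log n)^{2(1-\alpha)}$.
\end{prop}

\begin{proof}
For a probability vector $q$, write $M_q(s)=\sum_j\min(q_j,s)$.
The entropy of $q$ is $\int_0^1M_q(s)\,ds/s-1$.
In the RSK tableau, the letters $1,\dots,k$ lie in the first $k$ rows.
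Therefore $\E\sum_{j>k}\lambda_j/n\le\sum_{j>k}p_j$, and \eqref{eq:dual} gives $\E M_{\lambda/n}(s)\le M_p(s)$.
We also have $\E M_{\lambda/n}(s)\le s\,\E[\ell]\le s(9d_n+1)$ and $M_p(s)\ge sD(s)$.
This proves the inequality.

For a power law, there is a fixed $\delta>0$ with $D(\delta d_n/n)\ge11d_n$ for large $n$.
The integral is then at least $\delta d_n^2/n$, and \eqref{eq:dpower} applies.
\end{proof}

In the classical problem, the plug-in and harmonic estimators have biases of the same order \cite{mesner}.
Here the plug-in estimator loses an unbounded factor whenever $\alpha>1/3$.
For $p_j\asymp j^{-3}\log^\beta j$ with $0<\beta<8/3$, its risk is not $O(1/n)$, although $\hat S$ is efficient.

\section{Conclusion and Future Work}

One quantity, $b_n$, determines the cost of an unknown spectral tail in von Neumann entropy estimation.
It gives the minimax risk on every tail class with finite varentropy and decides whether efficient estimation is possible there.
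A single measurement with a data-driven degree attains these limits on all such classes at once.

Several questions remain.
We have not optimized the constants and make no claim about performance in small samples.
The sharp constant in front of $b_n$ is unknown.
Weak Schur sampling acts jointly on all copies, and our upper bounds do not cover measurements of one copy at a time.
Finally, our lower bound depends on the eigenbasis being unknown.
It would be interesting to determine how partial knowledge of the basis, such as a conserved charge, changes the rate.

\appendices

\section{Variance Proofs}\label{apdx:var}

For an operator $Y$ on $\mathcal H^{\otimes k}$, write $\|Y\|^2=\tr[\rho^{\otimes k}Y^*Y]$.
For an observable, this is the second moment of its outcome.
Let $\rho_i$ denote $\rho$ acting on factor $i$.
Let $Z_k$ be the sum of the $(k-1)!$ operators that permute $k$ factors by a $k$-cycle.
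Divided differences are written $f[x_1,\dots,x_k]$.
The first lemma is a form of the quantum Hoeffding decomposition \cite{gb,cgw}.

\begin{lem}\label{lem:hoeffding}
Let $F(x)=\sum_{k=1}^nc_kx^k$, $\hat F=\sum_kc_kU_k$, and $L=n^{-1}\sum_iF'(\rho_i)-\tr[\rho F'(\rho)]$.
With $\Delta_k=F'[\rho_1,\dots,\rho_k]Z_k$,
\[
\|\hat F-\tr F(\rho)-L\|^2\le\sum_{k=2}^n\frac{(e/n)^k}{k!}\|\Delta_k\|^2 .
\]
\end{lem}

\begin{proof}
Let $E_iY=\tr_i[\rho_iY]\otimes I_i$, where $\tr_i$ is the partial trace over factor $i$.
These maps are commuting orthogonal projections for the semi-inner product that defines $\|\cdot\|$.
Hence the maps $E^A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i$, for $A\subset\{1,\dots,n\}$, are mutually orthogonal projections that sum to the identity.

For trace-class $Y$, the coefficient of $t^k$ in $\tr(\rho+tY)^l$ is
\[
\frac lk\sum_{a_1+\dots+a_k=l-k}\tr[\rho^{a_1}Y\cdots\rho^{a_k}Y].
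\]
The divided difference of $lx^{l-1}$ is $l\sum_{a_1+\dots+a_k=l-k}x_1^{a_1}\cdots x_k^{a_k}$.
By linearity, the coefficient of $t^k$ in $\tr F(\rho+tY)$ is $\tr[Y^{\otimes k}\Delta_k]/k!$.

If $\tr Y=0$, then $\tr[(\rho+tY)^{\otimes n}\hat F]=\tr F(\rho+tY)$.
Comparing coefficients gives
\[
\binom nk\tr[Y^{\otimes k}E_{k+1}\cdots E_n\hat F]=\frac1{k!}\tr[Y^{\otimes k}\Delta_k],
\]
with both traces taken over the first $k$ factors.
Both operators are permutation invariant, so polarization replaces $Y^{\otimes k}$ by any tensor product of traceless operators.
The dual of $1-E_i$ replaces the $i$th factor $Y_i$ by the traceless operator $Y_i-\rho\tr Y_i$.
It follows that, for $|A|=k\ge1$,
\[
E^A\hat F=\frac{(n-k)!}{n!}\,E^A\Delta_k,
\]
where $\Delta_k$ acts on the factors in $A$.
The components with $|A|\le1$ sum to $\tr F(\rho)+L$.
For the others, use orthogonality, $\|E^A\Delta_k\|\le\|\Delta_k\|$, and $n!/(n-k)!\ge(n/e)^k$.
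\end{proof}

\begin{lem}\label{lem:cycles}
Let $s>0$, and let $z\in\mathbb C$ satisfy
\begin{equation}\label{eq:distance}
|z-x|^2\ge4s(x+s)\qquad\text{for all }x\in[0,1].
\end{equation}
Put $B_z=\rho\,|z-\rho|^{-2}$. For $k\ge2$,
\[
\bigl\|((z-\rho)^{-1})^{\otimes k}Z_k\bigr\|^2\le2(k-1)!\,(\tr B_z)^2\left(\frac{D(s)+k}{4s}\right)^{k-2}.
\]
\end{lem}

\begin{proof}
The operator $Z_k$ is self-adjoint and commutes with tensor powers, so the left side equals $\tr[B_z^{\otimes k}Z_k^2]$.
Let $\mu$ be the largest eigenvalue of $B_z$.
If a permutation $\pi$ has $j$ cycles, then
$0\le\tr[B_z^{\otimes k}\pi]\le(\tr B_z)^j\mu^{k-j}$.
Each permutation occurs at most $(k-1)!$ times in $Z_k^2$.
The generating function for the number of cycles therefore gives
\[
\tr[B_z^{\otimes k}Z_k^2]\le(k-1)!\prod_{i=0}^{k-1}(\tr B_z+i\mu).
\]
The first two factors have product at most $2(\tr B_z)^2$.
For the others, \eqref{eq:distance} gives $\tr B_z\le D(s)/(4s)$ and $\mu\le1/(4s)$.
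\end{proof}

\begin{lem}\label{lem:contour}
Let $s=\sinh^2v$ with $v>0$, and let $\Gamma_s=\{2\sin^2(u+iv):u\in\mathbb R\}$.
This is the ellipse with foci $0$ and $2$ and leftmost point $-2s$.
Every $z\in\Gamma_s$ satisfies \eqref{eq:distance}, and
\begin{equation}\label{eq:trace}
\oint_{\Gamma_s}\tr B_z\,\frac{|dz|}{|z|}\le\frac{8\pi D(s)}s .
\end{equation}
If $s\le12$ and $r=2/m^2$, then $G(z)=F_m'(z)+1+\log(z+4s)$ satisfies
\begin{equation}\label{eq:G}
|G(z)|\le C\left(1+\frac{r^2}{s^2}\right)e^{4m\sqrt s}\,\frac s{|z|}\qquad(z\in\Gamma_s).
\end{equation}
\end{lem}

\begin{proof}
Write $x=2\sin^2\phi$ with $0\le\phi\le\pi/4$. Then
\[
|z-x|^2=4\left(\sin^2(u+\phi)+s\right)\left(\sin^2(u-\phi)+s\right).
\]
Since $\sin^2(u+\phi)+\sin^2(u-\phi)=1-\cos2u\cos2\phi\ge x$, this proves \eqref{eq:distance}.
In particular, $\Gamma_s$ is at distance at least $2s$ from $[0,1]$.

The part of a convex curve inside a disc of radius $t$ has length at most $2\pi t$.
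Hence, for $x\in[0,1]$,
\[
\oint_{\Gamma_s}\frac{|dz|}{|z-x|^2}\le\int_{2s}^\infty2\pi t\cdot2t^{-3}\,dt=\frac{2\pi}s .
\]
The quantity $x/(|z||z-x|^2)$ is at most $\frac12|z|^{-2}+\frac32|z-x|^{-2}$, because $x\le|z|+|z-x|$.
It is also at most $x/(2s|z-x|^2)$.
Its integral is thus at most $(4\pi/s)\min(1,x/s)$.
Summing over $x=p_j$ and using \eqref{eq:min} proves \eqref{eq:trace}.

For $z\in\Gamma_s$ off the negative axis, with principal logarithms,
\[
G(z)=\log(z+4s)-\log z-\int_z^1\frac{W_m(t)}t\,dt .
\]
If $|z|\ge8s$, the difference of logarithms has modulus at most $8s/|z|$.
Otherwise both $|z|$ and $|z+4s|$ lie in $[2s,12s]$, and the difference is again at most $Cs/|z|$ in modulus.
On and inside $\Gamma_s$, the definition of $W_m$ gives $|W_m(t)|\le e^{4mv}r^2/|t|^2$.
Integrate along the shorter arc of $|t|=|z|$ to the positive axis, and then along that axis to $1$.
This path stays in the ellipse, because the distance from the focus $0$ to $\Gamma_s$ increases as the argument approaches zero.
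Since $|z|\le26$, the integral has modulus at most $Ce^{4mv}r^2/|z|^2$.
Now use $|z|\ge2s$ and $v\le\sqrt s$.
The point $z=-2s$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Apply Lemma~\ref{lem:hoeffding} to $F_m$.
For $2\le k\le n$, choose $s=6(d+k)/n$.
Then $s\le12$, $D(s)\le d$, $(D(s)+k)/(4s)\le n/24$, and $2/m^2\le Cs$.
The function $G$ is holomorphic on and inside $\Gamma_s$.
Cauchy's formula for its divided differences, together with the integral formula for those of the logarithm, gives
\[
F_m'[x_1,\dots,x_k]=\frac1{2\pi i}\oint_{\Gamma_s}\frac{G(z)\,dz}{\prod_j(z-x_j)}-\int_{4s}^\infty\frac{dt}{\prod_j(-t-x_j)} .
\]
Condition \eqref{eq:distance} holds on $\Gamma_s$ and at $z=-t$ for $t\ge4s$.
Substitute $\rho_j$ for $x_j$, multiply by $Z_k$, and apply the triangle inequality and Lemma~\ref{lem:cycles}:
\[
\|\Delta_k\|\le\sqrt{2(k-1)!}\left(\frac n{24}\right)^{(k-2)/2}
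\left(\frac1{2\pi}\oint_{\Gamma_s}|G(z)|\tr B_z\,|dz|+\int_{4s}^\infty\tr B_{-t}\,dt\right).
\]
The first integral is at most $Cde^{4m\sqrt s}$ by \eqref{eq:trace} and \eqref{eq:G}.
The second equals $D(4s)\le d$.
The definition of $m(d)$ and the bound $m\le\sqrt n$ give
\[
8m\sqrt s\le20m\sqrt{d/n}+20m\sqrt{k/n}\le\log d+20+20\sqrt k .
\]
Therefore
\[
\sum_{k=2}^n\frac{(e/n)^k}{k!}\|\Delta_k\|^2
\le C\,\frac{d^3}{n^2}\sum_{k\ge2}\left(\frac e{24}\right)^ke^{20\sqrt k}\le C\,\frac{d^3}{n^2}.\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}\label{apdx:lower}

For a finite list $a$ of nonnegative numbers with sum $|a|$, define a distribution on all partitions by
\[
P_a(\lambda)=e^{-|a|}\,\frac{\dim(\lambda)\,s_\lambda(a)}{|\lambda|!}.
\]
It describes weak Schur sampling of a $\mathrm{Poisson}(|a|)$ number of copies of a state with eigenvalues $a/|a|$.
The next lemma uses a second-moment comparison with the maximally mixed state, a method familiar from spectrum testing \cite{ow}.

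\begin{lem}\label{lem:mask}
Let $k,K\ge1$ be integers and $\theta=k/8$.
Let $\nu_0,\nu_1$ be finite measures on $(0,\theta/2]$ with equal moments of orders $1,\dots,K$.
Let $Q_i$ be the mean of $P_a$ when $a$ consists of $k$ copies of $\theta$ and the points of a Poisson process with intensity $\nu_i$.
Then
\[
\|Q_0-Q_1\|_1\le6\cdot2^{-K}\int\frac x\theta\,\nu_0(dx).
\]
\end{lem}

\begin{proof}
We first study one additional eigenvalue.
Put $g(x)=P_{(\theta,\dots,\theta,x)}$, with $k$ copies of $\theta$.
Each coordinate of $g$ extends to an entire function of $x$.
Let $v,v'$ be independent uniform unit vectors in $\mathbb C^{k+1}$, and let $A_v=\theta I+(x-\theta)vv^*$.
For $|\lambda|=N$ we have $g(x)(\lambda)=e^{-k\theta-x}\tr[\Pi_\lambda\E A_v^{\otimes N}]/N!$.
Bounding the trace norm by the Hilbert--Schmidt norm, and then applying the Cauchy--Schwarz inequality in $N$, gives
\begin{align*}
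\|g(x)\|_1^2
&\le|e^{-k\theta-x}|^2\Bigl(\sum_N\frac{(k+1)^{N/2}}{N!}\|\E A_v^{\otimes N}\|_{\mathrm{HS}}\Bigr)^2\\
&\le|e^{-k\theta-x}|^2e^{(k+1)\theta}\,\E\exp\left(\frac{\tr[A_vA_{v'}^*]}\theta\right)
=\E\exp\left(\frac{|x-\theta|^2}\theta|\langle v,v'\rangle|^2\right).
\end{align*}
Now $\E|\langle v,v'\rangle|^{2l}=l!/((k+1)\cdots(k+l))\le l!/k^l$.
For $|x|\le\theta$ we have $|x-\theta|^2/\theta\le k/2$, so $\|g(x)\|_1^2\le2$.
By Cauchy's estimate, $g(x)=\sum_lg_lx^l$ with $\|g_l\|_1\le\sqrt2\,\theta^{-l}$.

To pass to many eigenvalues, define a convolution on summable functions of partitions by
\[
(\delta_\mu*\delta_\kappa)(\lambda)=
\frac{c^\lambda_{\mu\kappa}\dim(\lambda)}{\binom{|\mu|+|\kappa|}{|\mu|}\dim(\mu)\dim(\kappa)},
\]
where $c^\lambda_{\mu\kappa}$ are the Littlewood--Richardson coefficients \cite[Ch.~7]{stanley}.
This is a probability distribution in $\lambda$, by the dimension formula for an induced representation.
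Under $\delta_\lambda\mapsto|\lambda|!\,s_\lambda/\dim(\lambda)$, convolution becomes multiplication of symmetric functions.
We thus have a commutative Banach algebra with unit $\delta_\emptyset$.
The identity $s_\lambda(a\cup a')=\sum_{\mu,\kappa}c^\lambda_{\mu\kappa}s_\mu(a)s_\kappa(a')$ says that $P_{a\cup a'}=P_a*P_{a'}$.
Consequently,
\[
Q_i=g(0)*\exp(\Psi_i),\qquad\Psi_i=\int(P_{(x)}-\delta_\emptyset)\,\nu_i(dx).
\]
Differentiating along the segment from $\Psi_0$ to $\Psi_1$ gives
\[
Q_1-Q_0=g(0)*(\Psi_1-\Psi_0)*\int_0^1\exp((1-t)\Psi_0+t\Psi_1)\,dt .
\]
The last factor is a probability distribution. Therefore
\[
\|Q_1-Q_0\|_1\le\Bigl\|\int(g(x)-g(0))\,(\nu_1-\nu_0)(dx)\Bigr\|_1
\le\sqrt2\sum_{l>K}\int\left(\frac x\theta\right)^l(\nu_0+\nu_1)(dx).
\]
The claim follows from $x/\theta\le1/2$ and the equality of first moments.
\end{proof}

\begin{lem}\label{lem:interp}
For $K\ge2$ and $r>0$, let $\mathcal Y=\{2r\}\cup\{i^2r:1\le i\le K\}$.
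Let $\Lambda_y$, $y\in\mathcal Y$, be the Lagrange basis polynomials for these nodes.
There is an absolute constant $A\ge1$ such that
\[
\sum_{y\in\mathcal Y}|\Lambda_y(x)|\left(1+\log\frac yr\right)\le A\qquad(0\le x\le r).
\]
\end{lem}

\begin{proof}
Every node is at least $r$, so $|\Lambda_y(x)|\le|\Lambda_y(0)|$.
Direct calculation gives
\[
|\Lambda_{i^2r}(0)|=\frac2{|i^2-2|}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac4{|i^2-2|},
\qquad
|\Lambda_{2r}(0)|=\prod_{i=1}^K\frac{i^2}{|i^2-2|}\le C .
\]
The series $\sum_i(1+2\log i)/|i^2-2|$ converges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $d=d_n$, and set
\[
k=\lfloor d/4\rfloor,\qquad R=\frac k{16n},\qquad K=\lceil2\log_2d\rceil,\qquad r=\frac R{2K^2}.
\]
Then $r\asymp r_n$, so $b(r)\asymp b_n$.
Also $b(r)\ge rD(r)\ge rd$.
Let $M(s)=\sum_{j\ge2}\min(p_j,s)$.
By concavity, monotonicity, and \eqref{eq:min},
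\begin{equation}\label{eq:M}
M(s)\ge\min(s,t)\frac{M(t)}t,\qquad\frac{M(d/n)}{d/n}\ge d-1,\qquad M(r)\le2\min\left(b(r),\frac{d^2}n\right).
\end{equation}

\textit{The priors.}
Fix an absolute $\epsilon>0$ with $\log(1/\epsilon)\ge A+1$ and $3\epsilon+3A\epsilon^2\le1/20$.
Put $x_j=\min(p_j,r)$ and $u_j=\epsilon x_j$.
We have $p_j\log(1+r/p_j)\le x_j(1+\log(r/x_j))$, and the term $j=1$ of $b(r)$ is at most $r\le b(r)/d$.
We may therefore choose a finite $j_0\le\operatorname{rank}(\rho)$ with
\[
\sum_{j=2}^{j_0}x_j\left(1+\log\frac r{x_j}\right)\ge\frac{b(r)}2 .
\]
Below, sums over $j$ run from $2$ to $j_0$.
With the nodes of Lemma~\ref{lem:interp}, define
\[
w_y=\frac\epsilon y\sum_ju_j\Lambda_y(u_j),\qquad
\nu_0=\epsilon\sum_j\delta_{u_j}+\sum_y(-w_y)_+\delta_y,\qquad
\nu_1=\sum_y(w_y)_+\delta_y .
\]
Both measures are supported on $(0,R/2]$.
Interpolation is exact for $x^{l-1}$ when $1\le l\le K$, so their moments of orders $1,\dots,K$ agree.
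Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:mass}
\int x\,\nu_0(dx)=\int x\,\nu_1(dx)\le\sum_yy|w_y|\le A\epsilon^2M(r).
\end{equation}
Let $\eta(x)=-x\log x$. Since $\sum_y\Lambda_y=1$,
\begin{equation}\label{eq:gap}
\int\eta\,d(\nu_0-\nu_1)
=\epsilon\sum_ju_j\Bigl(\log\frac r{u_j}+\sum_y\Lambda_y(u_j)\log\frac yr\Bigr)
\ge\frac{\epsilon^2b(r)}2 .
\end{equation}
Under hypothesis $i\in\{0,1\}$, let the list $a$ consist of $k$ copies of $R$ and the points of a Poisson process with intensity $\nu_i$.
The state $\sigma$ will have eigenvalues $(1,a)/(1+|a|)$.

\textit{Membership in the class.}
The list has three parts: the copies of $R$, the points at the nodes, and, under hypothesis $0$, $N_j$ copies of each $u_j$, where the $N_j$ are i.i.d.\ $\mathrm{Poisson}(\epsilon)$.
By \eqref{eq:mass} and Markov's inequality, the points at the nodes have total mass at most $M(r)/3$, except with probability $3A\epsilon^2$.
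By the maximal inequality for averages of i.i.d.\ variables, $N_2+\dots+N_{l+1}\le l/3$ for all $l$, except with probability $3\epsilon$.

Suppose both events hold.
Then each of the three parts contributes at most $M(s)/3$ to $\sum_l\min(a_l,s)$, for every $s>0$.
For the copies of $R$, this follows from \eqref{eq:M} with $t=d/n$.
For the nodes, use $\min(y,s)\le y\min(1,s/r)$ and \eqref{eq:M} with $t=r$.
For the remaining points, use $u_j\le p_j$ and summation by parts.
Hence
\[
\sum_l\min(a_l,s)\le M(s)\qquad\text{for all }s>0 .
\]
By \eqref{eq:dual}, the ordered tail sums of $a$ are at most those of $(p_j)_{j\ge2}$.
Thus $\sigma\in\M(\rho)$, $|a|\le1-p_1$, and $a$ has at most $\operatorname{rank}(\rho)-1$ entries.
Summation by parts also gives $\sum_jN_ju_j\le M(r)/3$, so $|a|\le kR+2M(r)/3\le3d^2/n$.

If $\mathcal K$ is infinite-dimensional, replace it by a finite-dimensional subspace whose dimension exceeds the length of $a$ with probability at least $19/20$ under each hypothesis.
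Call $a$ \emph{admissible} if the two events above hold and its length is at most $\dim\mathcal K$.
Under either hypothesis, this has probability at least $9/10$.
For admissible $a$, let
\[
\sigma=\frac{\psi\psi^*+U\operatorname{diag}(a)U^*}{1+|a|},
\]
where $U$ is a Haar-distributed unitary on $\mathcal K$ and $a$ is padded with zeros.
This state has the form required by the proposition.

\textit{Separation of entropies.}
With $Y=\sum_l\eta(a_l)$, the entropy of $(1,a)/(1+|a|)$ is
\[
\log(1+|a|)+\frac Y{1+|a|}.
\]
The mean of $|a|$ is the same under both hypotheses and is at most $3$.
Let $\bar S_i$ be the displayed expression with $|a|$ and $Y$ replaced by their means under hypothesis $i$.
By \eqref{eq:gap},
\[
\bar S_0-\bar S_1\ge\epsilon^2b(r)/8 .
\]
From \eqref{eq:M}, \eqref{eq:mass}, and $\sum_jx_j\log(r/x_j)\le b(r)$, we obtain $\int\eta\,d\nu_i\le Cb(r)\log n$.
Hence $\E Y\le C\log n$ and
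\[
\var|a|=\int x^2\,d\nu_i\le CRb(r),\qquad
\var Y\le\eta(R)\int\eta\,d\nu_i\le CRb(r)\log^2n .
\]
Moreover, $R\log^2n=o(b(r))$.
When $d\ge n^{1/4}$ this follows from $b(r)\ge rd$, and otherwise it follows from $R\le n^{-3/4}$ and $b_n\ge n^{-2/3}$.
By Chebyshev's inequality, the entropy under hypothesis $i$ is $\bar S_i+o_{\P}(b(r))$.

\textit{Indistinguishability.}
Draw $\lambda$ from $P_{2na}$, and let $Q_i$ be its distribution under hypothesis $i$.
Since $2nR=k/8$, Lemma~\ref{lem:mask} applies after scaling all points by $2n$.
With \eqref{eq:M} and \eqref{eq:mass}, it gives
\begin{equation}\label{eq:tv}
\|Q_0-Q_1\|_1\le C\,2^{-K}M(r)/R\le C/d\to0 .
\end{equation}

Any estimator $T$ can be simulated from $\lambda$.
Prepare the state $\Pi_\lambda/\tr\Pi_\lambda$ on $\mathcal K^{\otimes|\lambda|}$.
Append an independent $\mathrm{Poisson}(2n)$ number of copies of $\psi$, permute all factors uniformly, and apply $T$ to the first $n$.
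Return zero if there are fewer than $n$ factors or if $\lambda$ has more than $\dim\mathcal K$ rows.
For admissible $a$, Schur--Weyl duality shows that the first step prepares the Haar average of a $\mathrm{Poisson}(2n|a|)$ number of copies of $U\operatorname{diag}(a)U^*/|a|$.
By Poisson splitting, given the total number $N$ of factors, the permuted state is the Haar average of $\sigma^{\otimes N}$.
Also $\P(N<n)\to0$ uniformly in $a$.

Suppose that $\P_\sigma(|T-S(\sigma)|\ge\epsilon^2b(r)/32)<1/4$ for every admissible $a$ and every $U$.
Comparing the simulated value of $T$ with $(\bar S_0+\bar S_1)/2$ would then give a test of $Q_0$ against $Q_1$ with each error probability at most $1/4+1/10+o(1)$.
This contradicts \eqref{eq:tv}.
Since $b(r)\asymp b_n$, the proposition follows.
\end{proof}

\end{document}
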